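# Sharp thresholds for observable irreversibility in coarse-grained random Markov dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the entropy production of a large random Markov chain survives when its $N$ states are observed through $K=N^{a+o(1)}$ symbols, $0<a<1$. The chains have independent, identically distributed pairs of forward and backward weights, satisfy a moment condition, and have entropy rate of order $\log N$. They include the $\epsilon$–$\gamma$ ensemble of Mosam and De Giuli for every $\gamma$ and fixed $\epsilon/\epsilon_c>1/2$, where $\epsilon_c=1/(2\log N)$. To leading order in $\log N$, we compute the irreversibility of observed words of every fixed length, and of the infinite record. All lumpings into cells of comparable size give the same answer. No memoryless observation of the state gives more, even if it is designed with knowledge of the chain. Below a critical resolution the observed irreversibility tends to zero. Above it, the observed value is the smaller of the true entropy production and an explicit ceiling set by heterogeneity alone. The memory length of the record diverges at the same critical resolution.

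---

Neural activity is never recorded in full. Its many degrees of freedom are reduced to a manageable set of patterns, and the arrow of time is measured in the sequence of these patterns. Irreversibility measured from brain recordings varies with cognitive demand and with the level of consciousness [1,2]. To interpret such measurements, one needs to know which properties of the underlying dynamics they reflect.

Mosam and De Giuli [3], building on [4], proposed a null model in which heterogeneity and asymmetry of the transition rates are tuned separately, by parameters $\epsilon$ and $\gamma$. They found that entropy production responds strongly to heterogeneity, and suggested that measured changes in irreversibility may have this origin. Their ensemble describes a fully observed chain, whereas their data are coarse-grained.

Coarse-graining can only lower the irreversibility of a trajectory [5,6], but the size of the loss is hard to find. The observed process is not Markovian, and its irreversibility is a difference of Lyapunov exponents [6]. Scaling laws have been obtained for the dissipation of coarse-grained Markov approximations [7,8], and lumpings that retain as much as possible have been sought numerically [9]. To our knowledge, the optimum over all lumpings, with the memory of the record included, has not been determined for a disordered ensemble.

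Here we determine it. Consider the $\epsilon$–$\gamma$ ensemble as $N\to\infty$ at fixed $\epsilon/\epsilon_c>1/2$, a range that contains the critical locus of [3]. The true entropy production is asymptotically $(1+\gamma)/2\epsilon$. We prove that the largest irreversibility rate of a memoryless observation of the state with $K=N^{a+o(1)}$ symbols, $0<a<1$, is

$$
\frac1{2\epsilon}\min\Big\{1+\gamma,\ \big[1-\sqrt{\epsilon/\epsilon_*}\big]_+\Big\}+o(\log N),
\qquad \epsilon_*=\frac1{4\log(N/K)}, \tag{1}
$$

where $[x]_+=\max(x,0)$. Every lumping into cells of comparable size attains this value. Thus there is a whole phase in which the observed irreversibility is large and, to leading order, independent of the microscopic asymmetry.

The plan is as follows. Sections IA and IB define the chains and the observers. Sections IC and ID state the theorems, for a class of weights wider than the lognormal one, and IE explains the mechanism. Section II draws consequences for the $\epsilon$–$\gamma$ ensemble. The proofs are in the Appendices.

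## I. Theory

### A. Markovian systems

Let $Q_{xy}>0$ be the weight of the transition from $x$ to $y$, for $x,y\in[N]=\{1,\dots,N\}$, and set $M_{xy}=Q_{xy}/\sum_zQ_{xz}$. This is the transpose of the convention in [3]. Let $(X_t)$ be the stationary chain and $\pi$ its stationary distribution. Its entropy production per step is

$$
\Sigma=\sum_{x,y}\pi_xM_{xy}\log\frac{\pi_xM_{xy}}{\pi_yM_{yx}} .
$$

The pairs $(Q_{xy},Q_{yx})$, $x<y$, are independent copies of an exchangeable pair $(Q,Q')$, whose law depends on $N$. The diagonal entries are further independent copies of $Q$. We write $\mathbb P$ and $\langle\cdot\rangle$ for the ensemble, and $P$ and $E$ for the stationary trajectory at fixed weights. We normalize $\langle Q\rangle=1$, which does not affect $M$.

**Hypothesis (H).** The limit

$$
\Lambda(s,s')=\lim_{N\to\infty}\log_N\langle Q^sQ'^{\,s'}\rangle
$$

exists and is finite and continuously differentiable on a neighborhood of $[0,1]\times\{0\}$ in $\mathbb R^2$. Writing $\Lambda(s)=\Lambda(s,0)$, we require $\Lambda'(1)<1$.

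Define

$$
\iota=\Lambda'(1),\qquad h=1-\iota,\qquad \sigma=\iota-\partial_{s'}\Lambda(1,0). \tag{2}
$$

Appendix A shows that these are, in units of $\log N$, the predictive information, the entropy rate and the entropy production of the chain. In particular $\sigma\ge0$.

The function $\Lambda(s)$ depends only on the law of a single weight, so it describes heterogeneity. The relation between forward and backward weights will enter our results only through $\sigma$.

### B. Observers

An *observer* with $K$ symbols is a probability kernel $O(k|x)$ from $[N]$ to $[K]$. It records $Y_t\sim O(\cdot|X_t)$, independently at each time given the trajectory. The kernel may depend on the weights in any way. A *lumping* is a deterministic observer, that is, a partition of the states into cells. It is *balanced* if it has $K$ cells, each of size between $N/2K$ and $2N/K$.

Let $p(w)$ be the stationary probability of a word $w$, and let $\bar w$ be the reversed word. Summing over words of $t$ symbols, put

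$$
H(t)=-\sum_wp(w)\log p(w),\qquad D(t)=\sum_wp(w)\log\frac{p(w)}{p(\bar w)} .
$$

The observed irreversibility over $\ell$ transitions, and that of the infinite record, are

$$
\Sigma_\ell=\frac{D(\ell+1)}{\ell},\qquad \Sigma_\infty=\lim_{t\to\infty}\frac{D(t)}t .
$$

Thus $\Sigma_1$ is the entropy production of the Markov model built from the exact transition frequencies of the record, while $\Sigma_\infty$ includes all of its memory. The entropy rate of the record is $H_d=\lim H(t)/t$, and its predictive information [10] is $I_{\rm pred}(t)=H(t)-tH_d$.

### C. Entropy production

For $c>0$ define

$$
\varphi(c)=\min_{0<\theta\le1}\frac{c+\Lambda(\theta)}{\theta}. \tag{3}
$$

This function is finite and concave, hence continuous. Taking $\theta=1$ gives $\varphi(c)\le c$. The tangent bound $\Lambda(\theta)\ge\iota(\theta-1)$ gives equality for $c\ge\iota$. Consequently $\varphi(c)<\iota$ exactly when $c<\iota$.

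**Theorem 1.** *Assume (H). Fix $0<a<1$ and $\ell\in\{1,2,\dots,\infty\}$, and let $K=N^{a+o(1)}$. Put*

$$
c_\ell=(1-a)\Big(1+\frac1\ell\Big),\qquad
\sigma_\ell(a)=\min\big\{\sigma,\ [\iota-\varphi(c_\ell)]_+\big\}. \tag{4}
$$

*(i) All balanced lumpings are equivalent to leading order:*

$$
\max_{\rm balanced}\Big|\frac{\Sigma_\ell}{\log N}-\sigma_\ell(a)\Big|\to0\quad\text{in probability.}
$$

*(ii) The supremum of $\Sigma_\ell/\log N$ over all observers with $K$ symbols also converges in probability to $\sigma_\ell(a)$.*

*(iii) If $a<h$, there is $\delta>0$ such that the following holds with probability tending to one. Every observer with $K$ symbols has $\Sigma_\infty\le N^{-\delta}$, and its first $\lfloor N^\delta\rfloor$ symbols are within total variation distance $N^{-\delta}$ of an i.i.d. sequence.*

The ceiling $[\iota-\varphi(c_\ell)]_+$ involves only the heterogeneity, the resolution and the word length. Entropy production in excess of it does not appear in $\Sigma_\ell$ at leading order.

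### D. Criticality and predictive information

The threshold $a=h$ also governs the memory of the record.

**Theorem 2.** *Assume (H). Fix $0<a<1$ and $t\ge1$, and let $K=N^{a+o(1)}$. In probability, uniformly over balanced lumpings,*

$$
\frac{H(t)}{\log N}\to\min\{ta,\ \iota+th\},\qquad
\frac{H_d}{\log N}\to\min\{a,h\},\qquad
\frac{I_{\rm pred}(t)}{\log N}\to\min\{t[a-h]_+,\ \iota\}. \tag{5}
$$

*If moreover $a>h$ and*

$$
t>t_*:=\frac{\iota}{a-h}, \tag{6}
$$

*then the posterior probability of the true hidden path, given $M$ and $t$ consecutive symbols, tends to one in probability, uniformly over balanced lumpings.*

For $a>h$, the predictive information grows linearly up to the memory length $t_*$ and then saturates at its microscopic value. As $a\downarrow h$, this length diverges while the height of the plateau stays fixed. For $a\le h$, the limit is zero at every fixed $t$.

The inequality $c_\ell<\iota$ is equivalent to $a>h$ together with $\ell+1>t_*$. Hence, when $\sigma>0$, words carry irreversibility of order $\log N$ exactly when they are longer than the memory length.

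The two theorems also separate reconstruction from irreversibility. When $0<\sigma_\infty(a)<\sigma$, the record determines a typical hidden path with vanishing error, yet a finite fraction of the entropy production is missing from it.

### E. Origin of the thresholds

We outline the mechanism; the proofs are in the Appendices. A word specifies $\ell+1$ cells of about $N^{1-a}$ states each. Its probability is approximately $N^{-\ell-1}$ times a sum of products of weights, taken over all paths through those cells.

Paths unrelated to the true trajectory form a directed polymer and contribute $N^{\ell\varphi(c_\ell)}$. The true trajectory contributes $N^{\ell\iota}$ to the forward word and $N^{\ell(\iota-\sigma)}$ to the reversed word. The logarithmic ratio per step is therefore

$$
\max\{\iota,\varphi(c_\ell)\}-\max\{\iota-\sigma,\varphi(c_\ell)\}=\sigma_\ell(a). \tag{7}
$$

In the intermediate regime, the forward word is explained by the true trajectory and the reversed word by an unrelated one. This is why $\sigma$ drops out.

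Equation (3) is the familiar free energy of the random energy model and of polymers on trees [11,12]. The threshold $a=h$ is the analogue of the random-binning threshold of information theory [13]. The main task is to make these estimates hold for all partitions at once. There are at most $N^N$ partitions, while the stationary flow is spread over about $N^{1+h}$ transitions. Decoupling and concentration turn this disparity into failure probabilities small enough for a union bound.

## II. Applications

### A. The $\epsilon$–$\gamma$ ensemble

In the ensemble of [3], $\log Q$ and $\log Q'$ are jointly Gaussian, with variance $1/2\epsilon$ and correlation $-\gamma$. Let $\epsilon_c=1/(2\log N)$, the large-$N$ form of the locus proposed there, and fix $b^2=\epsilon_c/\epsilon$. Then

$$
\Lambda(s,s')=\tfrac{b^2}2\big(s^2+s'^2-2\gamma ss'-s-s'\big),\qquad
\iota=\tfrac{b^2}2,\qquad \sigma=(1+\gamma)b^2 .
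$$

Hypothesis (H) holds for all $\gamma\in[-1,1]$ when $\epsilon/\epsilon_c>1/2$. For $c<\iota$, the minimum in (3) is at $\theta=\sqrt{2c}/b$ and equals $b\sqrt{2c}-b^2/2$. For every balanced lumping, and for the optimal observer, Theorem 1 gives

$$
2\epsilon\,\Sigma_\ell=\min\Big\{1+\gamma,\ \Big[1-\sqrt{(1+1/\ell)\,\epsilon/\epsilon_*}\Big]_+\Big\}+o(1). \tag{8}
$$

This contains (1). Within the stated range of $\epsilon$, and for $\gamma>-1$, the infinite record has three phases.

| Phase | Condition | Limit of $2\epsilon\Sigma_\infty$ |
|---|---|---|
| Hidden | $\epsilon>\epsilon_*$ | $0$ |
| Limited by heterogeneity | $-\gamma<\sqrt{\epsilon/\epsilon_*}<1$ | $1-\sqrt{\epsilon/\epsilon_*}$ |
| Fully visible | $\sqrt{\epsilon/\epsilon_*}<-\gamma$ | $1+\gamma$ |

The third phase requires positively correlated forward and backward weights. For $\gamma\ge0$, every resolution $a<1$ loses a finite fraction of the entropy production. For $\epsilon<\epsilon_*$, the memory length is asymptotically $t_*=(1-\epsilon/\epsilon_*)^{-1}$, whatever the value of $\gamma$.

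### B. Markov models of a record

Building a Markov model from transition frequencies corresponds to $\ell=1$, which doubles the cell-size exponent in (4). As an illustration take $\epsilon=\epsilon_c$ and $\gamma=-0.4$. The infinite record begins to show irreversibility of order $\log N$ at $K=N^{1/2}$, and shows all of it from $K=N^{0.92}$. For the Markov model the corresponding thresholds are $N^{3/4}$ and $N^{0.96}$.

### C. Comparing two systems

Even optimal observation can rank two systems in the wrong order. Take $K=N^{0.55}$.

- The chain with $(\epsilon/\epsilon_c,\gamma)=(5/4,1)$ has $\Sigma\sim1.6\log N$, but every observer finds $\Sigma_\infty\to0$.
- The chain with $(\epsilon/\epsilon_c,\gamma)=(5/8,-1/2)$ has $\Sigma\sim0.8\log N$, and every balanced lumping finds $\Sigma_\infty\sim0.4\log N$.

## III. Conclusion

Under hypothesis (H), we have found the optimal relation between resolution and observed irreversibility, to leading order in $\log N$ and at every fixed word length. It gives a precise form to the suggestion of [3] that measured irreversibility can reflect heterogeneity: in one phase it depends on no other property of the chain. It also ties irreversibility to criticality, since the arrow of time appears at the resolution where the memory length diverges.

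Several questions lie outside these results. We have not treated the strongly disordered range $\epsilon/\epsilon_c\le1/2$, cells of bounded size, or spatially correlated weights. Our observers read one state at a time, so observations of transitions and milestoning [14] are not covered. Finally, the theorems concern the irreversibility of the record itself. Bounds obtained by optimizing over all hidden models consistent with a record [15,16] are different quantities.

## Appendix A: The stationary state

We assume (H) throughout. The abbreviation whp means with ensemble probability tending to one. The positive constants $C$ and $\delta$ may change from line to line. They never depend on $N$ or on the observer.

Fix $\theta\in[0,1]$ and $\zeta>0$, and tilt the law of $(Q,Q')$ by $Q^\theta/\langle Q^\theta\rangle$. Chernoff's bound and the differentiability of $\Lambda$ give

$$
\big|(\log_NQ,\log_NQ')-\nabla\Lambda(\theta,0)\big|\le\zeta
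\quad\text{with tilted probability at least }1-N^{-\delta}. \tag{A1}
$$

For independent weights with a fixed law of finite variance, $\pi$ is known to be asymptotically uniform [17]. In our scaling, rare pairs of states can trap the chain, and a separate argument is needed.

**Lemma A.** *The following hold whp.*

*(a) All $Q_{xy}$, $M_{xy}$ and $\pi_x$ lie in $[N^{-C},N^C]$.*

*(b) $\sum_x|\pi_x-N^{-1}|\le N^{-\delta}$ and $\sum_{x,y}|\pi_xM_{xy}-N^{-2}Q_{xy}|\le N^{-\delta}$.*

*(c) For fixed $\ell\ge1$, every path satisfies*

$$
P(x_0,\dots,x_\ell)\le C_\ell\,N^{-\ell-1}\prod_{t=1}^\ell Q_{x_{t-1}x_t}.
$$

*The reverse inequality, with constant $C_\ell^{-1}$, holds for paths avoiding a set $\mathcal E$ of at most $N^{1-\delta}$ states.*

*Proof.* Part (a) follows from Markov's inequality for a positive and a negative moment of $Q$, a union bound, and $\pi_y\ge\min_xM_{xy}$.

Since $\Lambda(1)=0$ and $\Lambda'(1)<1$, we can fix $s>1$ and $\eta\in(0,h)$ with $\Lambda(s)<s(1-\eta)-1$. Call an unordered pair $\{x,y\}$, possibly a loop, *heavy* if one of its weights exceeds $N^{1-\eta}$, and *light* otherwise. Markov's inequality gives

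$$
\mathbb P(\text{heavy})\le N^{-1-\delta},\qquad
\langle Q\,;\text{heavy}\rangle\le2\langle Q\,;Q>N^{1-\eta}\rangle\le N^{-\delta}.
$$

Let $A_{xy}=Q_{xy}/N$ on light pairs and $A_{xy}=0$ on heavy pairs, so that $A_{xy}\le N^{-\eta}$. Let $U$ have all entries $1/N$, put $G=A-U$, and let $\mathcal H$ be the set of endpoints of heavy pairs. Whp:

1. All row and column sums of $A$ are $1+O(N^{-\delta})$.
2. $\|G\|_{\rm op}\le N^{-\delta}$.
3. The components of the graph of heavy pairs have at most $k$ vertices, for a constant $k$. Moreover $|\mathcal H|\le N^{1-\delta}$, and the heavy pairs have total weight at most $N^{2-\delta}$.
4. $\sum_{x\in\mathcal H}A_{xy}\le N^{-\delta}$ for every $y$.

Property 1 follows from Bernstein's inequality. So does Property 4, after conditioning on the heavy graph. Property 3 follows from first moments, since the expected number of heavy trees with $k+1$ vertices is $O(N^{1-k\delta})$.

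For Property 2 we use the matrix Bernstein inequality [18]. Suppose that independent centered $N\times N$ matrices $G_e$ have norm at most $R$, and that $\sum\langle G_eG_e^{\sf T}\rangle$ and $\sum\langle G_e^{\sf T}G_e\rangle$ have norm at most $V$. Then

$$
\mathbb P\Big(\big\|\textstyle\sum_eG_e\big\|\ge r\Big)\le2N\exp\Big(-\dfrac{r^2/2}{V+Rr/3}\Big).
$$

We apply this to $A-\langle A\rangle$, with one summand per pair and $R=V=N^{-\eta}$, and note that $\|\langle A\rangle-U\|_{\rm op}\le N^{-\delta}$.

Write $\pi_xM_{xy}=z\,u_xQ_{xy}/N^2$, where $u_x\propto\pi_x/\sum_yQ_{xy}$ is normalized by $\sum_xu_x=N$. Put $v=uA$. The stationary flow out of the vertices of a heavy component $\mathcal C$ equals the flow into them, and the heavy pairs contribute equally to both. Hence

$$
\sum_{x\in\mathcal C}u_x\sum_yA_{xy}=\sum_{x\in\mathcal C}v_x .
$$

This includes the singleton components. Thus $u_x=(1+O(N^{-\delta}))v_x$ outside $\mathcal H$, and $u_x\le2k\|v\|_\infty$ on $\mathcal H$. By Property 4, entrywise,

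$$
v\le2vA+2kN^{-\delta}\|v\|_\infty . \tag{A2}
$$

Choose a constant integer $n$ with $\|G\|_{\rm op}^n\le1/N$. The absolute row and column sums of $G$ are at most $3$. Every term in the expansion of $(U+G)^n$ that contains $U$ therefore has entries $O(1/N)$, and so does $G^n$. Hence $A^n$ has entries $O(1/N)$.

Iterating (A2) $n$ times and using $\sum_xv_x\le2N$ gives $\|v\|_\infty\le C+o(\|v\|_\infty)$. Consequently $u_x\le C$ for all $x$.

Now $v=\mathbf 1+uG$, so Properties 2 and 3 give $\sum_x|u_x-1|\le N^{1-\delta}$. The total flow is one, so Properties 1 and 3 give $z=1+O(N^{-\delta})$. These two estimates, the bound $u_x\le C$, and Properties 1 and 3 imply (b).

For the upper bound in (c), use $\pi_xM_{xy}\le CQ_{xy}/N^2$ and $M_{xy}\le2Q_{xy}/N$. For the lower bound, take $\mathcal E=\mathcal H\cup\{x:\pi_x<1/2N\}$ and note that $M_{xy}\ge Q_{xy}/2N$ for $x\notin\mathcal H$. $\square$

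By (b), (A1) at $\theta=1$, and Markov's inequality, for every $\zeta>0$, whp,

$$
P\big(|\log_NQ_{X_0X_1}-\iota|\le\zeta,\ \ |\log_NQ_{X_1X_0}-(\iota-\sigma)|\le\zeta\big)=1-o(1). \tag{A3}
$$

Stationarity gives $\Sigma=E\log(Q_{X_0X_1}/Q_{X_1X_0})$. With (a), it follows that $\Sigma/\log N\to\sigma$. Likewise the entropy of $\pi$ is $(1+o(1))\log N$, and the entropy rate of the chain is $(h+o(1))\log N$. This justifies the interpretation of (2).

## Appendix B: Word probabilities for all partitions at once

Fix a finite $\ell\ge1$, put $c=1-a$, and fix a sequence $\rho_N\to0$. Let $\lambda$ be the uniform probability on paths $\omega\in[N]^{\ell+1}$, and write $X=(X_0,\dots,X_\ell)$.

A *scheme* $f$ is a sequence of $\ell+1$ partitions of $[N]$. There are at most $N^{(\ell+1)N}$ schemes. Let $S_t(\omega)$ be the cell of the $t$-th partition that contains $\omega_t$. Call $\omega$ *regular* if these cells are pairwise disjoint and have sizes between $N^{c-\rho_N}$ and $N^{c+\rho_N}$. Call $f$ *admissible* if the irregular paths have $\lambda$-measure at most $\rho_N$. All maxima over $f$ below are over admissible schemes.

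Let $(W,\kappa)$ be either $(Q,\iota)$ or $(Q^{\sf T},\iota-\sigma)$, and define

$$
Z^W(\omega)=\sum_{x\in S_0(\omega)\times\dots\times S_\ell(\omega)}\ \prod_{t=1}^\ell W_{x_{t-1}x_t}.
$$

**Proposition B.** *For every $\zeta>0$, in probability,*

$$
\max_f\,P\Big(\big|\log_NZ^W(X)-\ell\max\{\kappa,\varphi(c_\ell)\}\big|>\zeta\Big)\to0 .
$$

We use Talagrand's convex distance inequality [19] in the following form.

**(T)** Let $\mathcal A,\mathcal A'$ be events in a product probability space with coordinates indexed by $e$. Suppose that for every $z\in\mathcal A$ there are weights $\alpha_e\ge0$ with $\sum_e\alpha_e^2\le V$, such that $\sum_{e:z_e\ne z'_e}\alpha_e\ge r$ for all $z'\in\mathcal A'$. Then $\mathbb P(\mathcal A)\mathbb P(\mathcal A')\le e^{-r^2/4V}$.

In both applications, the coordinates are the unordered pairs of states.

### 1. Comparison with uniform paths

On paths with distinct vertices, set $\nu(\omega)=N^{-1}\prod_tA_{\omega_{t-1}\omega_t}$, and set $\nu=0$ on other paths. Whp the trajectory uses a heavy pair with probability $o(1)$. A given light transition has conditional probability at most $2N^{-\eta}$, so repeated vertices also have probability $o(1)$. By Lemma A(c), whp,

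$$
P(X\in B)\le C\nu(B)+o(1)\quad\text{uniformly over all sets }B\text{ of paths}. \tag{B1}
$$

We will color the pairs red or blue, independently of the weights. Let $\nu_{\rm red}$ be the restriction of $\nu$ to paths whose pairs are all red.

**Lemma B.** *Suppose that each set of paths $B_f$ is determined by the colors and the blue weights. Then for every $r>0$, whp,*

$$
\nu_{\rm red}(B_f)\le2\lambda(B_f)+r\quad\text{for all }f.
$$

*Proof.* Condition on the colors and the blue weights, and fix $f$. A path with distinct vertices uses independent pairs, and $\langle A_{xy}\rangle\le1/N$. Thus $\nu_{\rm red}(B_f)$ has mean at most $\lambda(B_f)$, and the event $\mathcal A'=\{\nu_{\rm red}(B_f)\le2\lambda(B_f)\}$ has probability at least $1/2$.

Let $\mathcal A$ be the event that $\nu_{\rm red}(B_f)>2\lambda(B_f)+r$ and that the red part of $A$ has row and column sums at most $2$. On $\mathcal A$, let $\alpha_e$ be the $\nu_{\rm red}$-mass of the paths using the pair $e$. Then

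$$
\max_e\alpha_e\le\ell2^\ell N^{-1-\eta},\qquad\sum_e\alpha_e\le\ell2^\ell .
$$

Changing the weights of some pairs lowers $\nu_{\rm red}(B_f)$ by at most the sum of their $\alpha_e$. So (T) gives $\mathbb P(\mathcal A)\le2\exp(-r^2N^{1+\eta}/C)$. A union bound over schemes and Property 1 of Appendix A finish the proof. $\square$

With all pairs red, Lemma B and (B1) show that $X$ is regular with probability $1-o(1)$, uniformly in $f$.

### 2. Upper bound

We combine the fractional moment method for polymers [20] with decoupling by random splitting [21].

Let $\omega$ be regular. Classify the paths $x$ in $Z^W(\omega)$ by the set $I\subset\{1,\dots,\ell\}$ of steps at which $(x_{t-1},x_t)=(\omega_{t-1},\omega_t)$. This gives

$$
Z^W(\omega)=\sum_IZ_I(\omega)\prod_{t\in I}W_{\omega_{t-1}\omega_t}, \tag{B2}
$$

where $Z_I$ is the sum of $\prod_{t\notin I}W_{x_{t-1}x_t}$ over the paths of class $I$. Because the cells are disjoint, none of the pairs appearing in $Z_I(\omega)$ is a pair of $\omega$.

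Put $j=\ell-|I|$ and $\varphi=\varphi(c_\ell)$. We claim that, in probability,

$$
\max_fP\big(X\text{ regular},\ Z_I(X)>N^{j\varphi+\zeta}\big)\to0. \tag{B3}
$$

Let $\theta$ attain the minimum in (3) at $c_\ell$. The number of time indices not adjacent to a step in $I$ is $\ell+1$ if $I$ is empty, and at most $j$ otherwise. In both cases it is at most $j(1+1/\ell)$. A given path $x$ therefore occurs in $Z_I(\omega)$ for at most $N^{jc_\ell+o(1)}$ regular paths $\omega$.

Subadditivity of $y\mapsto y^\theta$ now gives

$$
\int_{\rm regular}Z_I^\theta\,d\lambda\ \le\ N^{jc_\ell+o(1)}\ \Big[N^{-\ell-1}\sum_{x}\prod_{t\notin I}W^\theta_{x_{t-1}x_t}\Big],
$$

where $x$ runs over paths with distinct vertices. The bracket does not depend on $f$, and its mean is at most $N^{j\Lambda(\theta)+o(1)}$. We apply Markov's inequality first in the ensemble and then under $\lambda$. Whp,

$$
\max_f\lambda\big(\omega\text{ regular},\ Z_I(\omega)\ge N^{j\varphi+\zeta/2}\big)=o(1). \tag{B4}
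$$

Color the pairs by independent fair coins. Let $Z_I^{\rm blue}\le Z_I$ retain the terms whose $j$ pairs are all blue, and put

$$
B_f=\{\omega\text{ regular}:\ Z_I^{\rm blue}(\omega)\ge N^{j\varphi+\zeta/2}\}.
$$

By (B4) and Lemma B, $\max_f\nu_{\rm red}(B_f)\to0$ in probability.

Now fix all the weights, and fix a regular $\omega$ with $Z_I(\omega)>N^{j\varphi+\zeta}$. Over the coloring, the ratio $Z_I^{\rm blue}/Z_I\in[0,1]$ has mean $2^{-j}$. It is therefore at least $2^{-\ell-1}$ with probability at least $2^{-\ell-1}$. Independently of this ratio, $\omega$ is red with probability $2^{-\ell}$. For large $N$ it follows that

$$
\max_f\nu\big(\omega\text{ regular},\ Z_I(\omega)>N^{j\varphi+\zeta}\big)\le2^{2\ell+1}\,\mathbb E_{\rm colors}\max_f\nu_{\rm red}(B_f).
$$

The total mass of $\nu$ is whp at most $2^\ell$, so the right side tends to zero in probability. With (B1), this proves (B3).

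By (A3), each factor $W_{X_{t-1}X_t}$ is typically at most $N^{\kappa+\zeta}$. Inserting this and (B3) into (B2), and letting $\zeta\downarrow0$, gives the upper bound in Proposition B.

### 3. Lower bound

The term $x=X$ gives $\log_NZ^W(X)\ge\ell\kappa-o(1)$ by (A3). It remains to obtain the exponent $\ell\varphi(c_\ell)$.

Let $J(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$. It is continuous, with $J(0)=0$ and $J(1)=\iota$. We can choose $\theta\in[0,1]$ so that $J(\theta)<c_\ell$, $J(\theta)\le\iota$, and

$$
c_\ell-J(\theta)+\Lambda'(\theta)\ \ge\ \varphi(c_\ell)-\zeta' \tag{B5}
$$

for any prescribed $\zeta'>0$. If $c_\ell>\iota$, take $\theta=1$. Otherwise let $\theta$ increase to the first root $\theta_*$ of $J=c_\ell$. The left side of (B5) then tends to $\Lambda'(\theta_*)=(c_\ell+\Lambda(\theta_*))/\theta_*\ge\varphi(c_\ell)$.

Take $\zeta>0$ so small that $J(\theta)+2\zeta<\min\{c_\ell,1-\eta\}$. This time color each pair blue with probability $1/\log N$. Call an ordered pair $(x,y)$, $x\ne y$, *open* if it is blue and $W_{xy}\ge N^{\Lambda'(\theta)-\zeta}$. By (A1), for large $N$ this has probability

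$$
q\ge N^{-J(\theta)-2\zeta}\ge N^{\eta-1}.
$$

For regular $\omega$, define

$$
R(\omega)=\frac{\#\{\text{open paths in }S_0(\omega)\times\dots\times S_\ell(\omega)\}}{q^\ell\prod_t|S_t(\omega)|}.
$$

Averaging over weights and colors gives $\langle R\rangle=1$. Two paths that share $i\ge1$ steps share at least $i+1$ vertices, and $(i+1)c\ge ic_\ell$ for $i\le\ell$. Hence

$$
\operatorname{Var}R\le\sum_{i=1}^\ell\binom\ell iq^{-i}N^{-(i+1)(c-\rho_N)}=o(1).
$$

Consequently $\Gamma_f=\int_{\rm regular}\min(R,1)\,d\lambda$ has mean $1-o(1)$, uniformly in $f$.

Fix $r>0$. Let $\mathcal A$ be the event that $\Gamma_f\ge1-r$ and that all open in-degrees and out-degrees are at most $2Nq$. For large $N$ it has probability at least $1/2$.

Each open path contributes at most $q^{-\ell}N^{-\ell-1}$ to $\int_{\rm regular}R\,d\lambda$. On $\mathcal A$, let $\alpha_e$ be this number times the number of open paths using $e$. The degree bounds give

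$$
\max_e\alpha_e\le\frac{\ell2^\ell}{N^2q}\le\ell2^\ell N^{-1-\eta},\qquad\sum_e\alpha_e\le\ell2^\ell .
$$

Changing the weights and colors of some pairs lowers $\Gamma_f$ by at most the sum of their $\alpha_e$. Applying (T) with $\mathcal A'=\{\Gamma_f\le1-2r\}$, we get

$$
\mathbb P(\Gamma_f\le1-2r)\le2\exp(-r^2N^{1+\eta}/C).
$$

A union bound shows that $\min_f\Gamma_f\to1$ in probability.

Let $B_f$ consist of the paths that are irregular or have $R<1/2$. Then $\lambda(B_f)\le2(1-\Gamma_f)$, and $B_f$ depends only on the colors and the blue weights. By Lemma B, $\max_f\nu_{\rm red}(B_f)\to0$. The total mass of $\nu-\nu_{\rm red}$ has mean at most $\ell/\log N$. So (B1) gives $\max_fP(X\in B_f)\to0$ in probability.

Outside $B_f$,

$$
Z^W\ge\tfrac12q^\ell N^{(\ell+1)(c-\rho_N)}N^{\ell(\Lambda'(\theta)-\zeta)}
\ge N^{\ell\,[c_\ell-J(\theta)+\Lambda'(\theta)-3\zeta]-o(1)}.
$$

By (B5), letting $\zeta$ and then $\zeta'$ tend to zero completes the proof of Proposition B. $\square$

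## Appendix C: Proofs of Theorems 1 and 2

### 1. Finite words

For a scheme $f$, with cells $S_t=S_t(\omega)$, put

$$
p^\to(\omega)=P(X_t\in S_t\text{ for all }t),\qquad p^\leftarrow(\omega)=P(X_{\ell-t}\in S_t\text{ for all }t).
$$

Lemma A(c) bounds these above by $CN^{-\ell-1}Z^Q$ and $CN^{-\ell-1}Z^{Q^{\sf T}}$.

For lower bounds, split every cell into its parts inside and outside $\mathcal E$. In each partition, the cells of which $\mathcal E$ occupies more than half contain at most $2|\mathcal E|$ states. The refined scheme is therefore admissible with $\rho_N+1/\log N$ in place of $\rho_N$. Proposition B applies to it although it depends on the weights, because that proposition is uniform over schemes. The trajectory avoids $\mathcal E$ with probability $1-o(1)$. Its refined cells then also avoid $\mathcal E$, and the lower bound in Lemma A(c) applies.

We conclude that, in probability and uniformly over admissible schemes,

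$$
\begin{aligned}
\log_Np^\to(X)&\to-\ell-1+\ell\max\{\iota,\varphi(c_\ell)\},\\
\log_Np^\leftarrow(X)&\to-\ell-1+\ell\max\{\iota-\sigma,\varphi(c_\ell)\}.
\end{aligned} \tag{C1}
$$

Both logarithms are bounded by Lemma A(a), so their expectations converge as well. By (7),

$$
D_f:=E\log\frac{p^\to(X)}{p^\leftarrow(X)}=\big(\ell\sigma_\ell(a)+o(1)\big)\log N \tag{C2}
$$

uniformly in $f$. A balanced lumping, repeated $\ell+1$ times, is admissible for a suitable common $\rho_N$, since two uniform states share a cell with probability at most $2/K$. This proves Theorem 1(i) for finite $\ell$.

### 2. General observers

Any observer can be realized as $Y_t=F_t(X_t)$, where the $F_t:[N]\to[K]$ are i.i.d. random maps, independent of the trajectory, with $F_t(x)\sim O(\cdot|x)$.

Fix a division of the states into $\lceil\log N\rceil$ blocks of nearly equal size. Intersect the blocks with the level sets of $F_t$. Cut each intersection, by a fixed rule, into cells of size $\lfloor N/(K\log^2N)\rfloor$ and one remainder. The remainders contain $O(N/\log N)$ states in total. Two uniform states lie in the same block with probability $O(1/\log N)$. Hence every sequence $F_0,\dots,F_\ell$ produces an admissible scheme, with a common $\rho_N$.

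Consider the enlarged record that reveals $F_t$ and the cell containing $X_t$. It determines $Y_t$. The law of $(F_0,\dots,F_\ell)$ is invariant under reversal, so the divergence between the enlarged record and its reversal is the average of $D_f$ over these maps. Data processing and (C2) give

$$
\Sigma_\ell\le(\sigma_\ell(a)+o(1))\log N
$$

uniformly over observers. Together with part (i), this proves Theorem 1(ii) for finite $\ell$.

### 3. The infinite record

By Lemma A(a), the ratios $M_{xy}/\pi_y$ lie in $[N^{-C},N^C]$. For any observer, after unused symbols are discarded, the same bounds hold for $p(ww')/p(w)p(w')$, whatever the lengths of the words $w$ and $w'$. Thus $D$ and $H$ are additive up to an error $C\log N$, with $C$ independent of the lengths. The rates therefore exist, and

$$
\Big|\Sigma_\infty-\frac{D(t)}t\Big|+\Big|H_d-\frac{H(t)}t\Big|\le\frac{C\log N}t\qquad\text{for all }t\ge1. \tag{C3}
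$$

Continuity of $\varphi$ gives $\sigma_\ell(a)\to\sigma_\infty(a)$. Letting $N\to\infty$ and then $t\to\infty$ in (C3) proves Theorem 1(i) and (ii) for $\ell=\infty$.

### 4. The hidden phase

Let $a<h$. Put $\bar O=N^{-1}\sum_yO(\cdot|y)$ and

$$
\Delta(O)=\sum_x\pi_x\Big\|\sum_yM_{xy}O(\cdot|y)-\bar O\Big\|_1 .
$$

This is a convex function of $O$, so its maximum is attained at a deterministic map $F:[N]\to[K]$.

Choose $\beta$ with $\iota<\beta<1-a$, and set $\tilde Q_{xy}=Q_{xy}\mathbf 1\{Q_{xy}\le N^\beta\}$. By (A1), $\langle\tilde Q\rangle\ge1-N^{-\delta}$. Lemma A(b) and Markov's inequality then give, whp and for all $F$,

$$
\Delta(F)\le N^{-\delta}+\max_{\xi}\ N^{-2}\sum_{x,y}\xi\big(x,F(y)\big)\big(\tilde Q_{xy}-\langle\tilde Q\rangle\big),
$$

where $\xi$ runs over $\{\pm1\}^{[N]\times[K]}$.

Fix $F$ and $\xi$, and group the last sum by unordered pairs. Its terms are independent, centered and bounded by $2N^\beta$, with total variance at most $2N^{2+\beta}$. By Bernstein's inequality, the sum exceeds $N^{2-\delta}$ with probability at most $\exp(-N^{2-\beta-2\delta}/C)$. There are $K^N2^{NK}=\exp(N^{1+a+o(1)})$ choices of $(F,\xi)$, and $2-\beta>1+a$. Hence there is $\delta_0>0$ such that whp $\max_O\Delta(O)\le N^{-\delta_0}$.

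Given the earlier symbols, the law of $Y_t$ is a mixture of its laws given $X_{t-1}$. By convexity, its mean $\ell^1$ distance from $\bar O$ is at most $\Delta(O)$. Summing over times, the law of $t$ symbols is within $tN^{-\delta_0}$ of $\bar O^{\otimes t}$ in $\ell^1$.

This product law is invariant under reversal, and $|\log(p(w)/p(\bar w))|\le Ct\log N$ by Lemma A(a). Therefore

$$
D(t)=\frac12\sum_w\big(p(w)-p(\bar w)\big)\log\frac{p(w)}{p(\bar w)}\le Ct^2N^{-\delta_0}\log N .
$$

Taking $t=\lfloor N^{\delta_0/2}\rfloor$ in (C3) proves Theorem 1(iii), with $\delta=\delta_0/3$. $\square$

### 5. Memory and reconstruction

We have $\max\{\iota,\varphi(c_\ell)\}=\max\{\iota,c_\ell\}$. The first line of (C1) therefore gives the formula for $H(t)$ in (5), with $t=\ell+1\ge2$. For $t=1$ it follows from Lemma A(b). The formula for $H_d$ follows from (C3), and that for $I_{\rm pred}(t)=H(t)-tH_d$ by subtraction.

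Finally, let $a>h$ and $t=\ell+1>t_*$, so that $g=\iota-\varphi(c_\ell)>0$. In (B2), every path other than $X$ has a class $I$ with $|I|\le\ell-1$. By (B3), (A3) and Lemma A(c), these paths have total probability at most

$$
N^{-\ell-1+\ell\iota-g+O(\zeta)},
$$

while $X$ itself has probability at least $N^{-\ell-1+\ell\iota-O(\zeta)}$. Whp both bounds hold with $P$-probability $1-o(1)$, uniformly over balanced lumpings. For small $\zeta$ the ratio of the two tends to zero, which completes the proof of Theorem 2. $\square$
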